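# The Complexity of Solving Set Partitioning Problems by Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan's algorithm for computing a subadditive dual function for set partitioning starts with nine preprocessing rules. We ask how hard it is to tell whether these rules alone can solve a given problem. We show that the outcome depends on the order of the rules and that the question is NP-complete. If the rules may also be undone, the question can be answered in polynomial time, and the only backward step needed is the addition of clique inequalities. If, moreover, linearly dependent rows may be removed and added, the question is undecidable.

## 1 Introduction

Preprocessing has long been a standard part of algorithms for the set partitioning problem

$$\min\{cx : Ax=\mathbf 1,\ x\in\mathbb Z^n_+\}, \tag{1}$$

where $A$ is a 0/1 matrix without zero columns. Borndörfer (1998) surveys the rules, and Eso (1999) proves that for her rules the reduced problem does not depend on the order of application. Klabjan (2004) uses nine rules, P1–P9, as the first step of an algorithm that computes an optimal subadditive dual function. One of his three new rules, P7, removes a redundant clique inequality together with its slack variable. The second step of his algorithm adds clique inequalities, so it can be viewed as P7 run backwards.

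One of Klabjan's test instances is solved by preprocessing alone. Can we recognize such instances? Does the order of the rules still not matter? What do we gain if we alternate between the first two steps of the algorithm, or undo other rules as well? In this paper we answer these questions for P1–P9. We also answer them with a tenth rule, P10, the removal of a linearly dependent row, which is standard in linear programming (Andersen, 1995).

Order independence, or confluence, of reduction rules is studied by Ehrig et al. (2013) for kernelization, by Kullmann and Zhao (2012) for clause sets, and by Amarilli et al. (2025) for hypergraph domination rules. Chen and Song (2026) study the ordering of presolve operations experimentally. The closest work is by Figiel et al. (2022). They propose undoing reduction rules, and for vertex cover they search heuristically for small instances that can be reached by forward and backward steps. We determine the complexity of the corresponding search for set partitioning. We are not aware of earlier complexity results of this kind for P1–P9.

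A different undecidability result for systems $Ax=\mathbf 1$ is due to Fritz (2021), who builds on work of Slofstra. It concerns solutions whose entries are projections in a Hilbert space. We do not use it, and every variable created in our derivations is an affine function of the original variables.

Section 2 lists the rules. Section 3 treats the choice of the order, Section 4 backward steps, and Section 5 dependent rows. We end the introduction with a summary of the results.

### Summary of the Results

A matrix is *trivial* if it has no rows, in which case (1) has been solved, or if it has a zero row, in which case (1) has been shown infeasible. The table gives the complexity of deciding whether a given matrix can be made trivial.

| | P1–P9 | P1–P10 |
|---|---|---|
| forward only | NP-complete (Theorem 1) | NP-complete (Theorem 1) |
| both directions | polynomial (Theorem 2) | undecidable (Theorem 3) |

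For forward steps, it is NP-hard even to distinguish between matrices from which all $n$ columns can be removed and matrices from which at most $n^\varepsilon$ can be removed. Nevertheless, a polynomial algorithm that also adds clique inequalities leaves no more variables than any sequence of forward and backward applications of P1–P9, provided its slack variables are not counted.

With P10, no computable function bounds the size of the intermediate problems needed to reach a trivial matrix. This already holds for infeasible problems, and for them it is caused by P7. Without that rule, it is decidable whether a zero row can be reached.

## 2 Preprocessing

### 2.1 The Rules

We identify a row with the set of columns in which it has a 1, and we write $\oplus$ for the symmetric difference. Two columns *conflict* if some row contains both. A *clique* is a possibly empty set of pairwise conflicting columns.

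The hypotheses of the rules do not involve $c$, so we give only their effect on $A$. We do not distinguish matrices that differ by permutations of rows and columns. Below, $R,R',R''$ are rows with different indices.

**P1 (Duplicate column)** Of two equal columns, delete one.

**P2 (Dominated row)** If $R\subseteq R'$, delete the columns of $R'\setminus R$ and one of the two rows.

**P3 (Row clique)** If $j\notin R$ conflicts with every column of $R$, delete $j$.

**P4 (Symmetric difference)** If $R\oplus R'\subseteq R''$, delete the columns of $R\oplus R'$ and the row $R'$.

**P5 (Row singleton)** If $\{j\}$ is a row, delete $j$, the columns that conflict with it, and the rows that contain it.

**P6 (Parallel column)** If $R\oplus R'=\{j,k\}$, delete $j$ and $k$ if they conflict, and otherwise *merge* them, that is, replace them by their sum. Then delete $R'$.

**P7 (Column singleton)** If $R$ is the only row containing $j$, and any $p,q\in R\setminus\{j\}$ lie in a common row other than $R$, delete $j$ and $R$.

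**P8 (Dominated by symmetric difference)** If $R''\subseteq R\oplus R'$, delete the columns of $R\cap R'$.

**P9 (Half parallel column)** If $R\setminus R'=\{j\}$, delete the columns of $R'\setminus R$ that conflict with $j$.

These are the rules of Klabjan (2004), with two clarifications. In P7 we include the case $p=q$, so that no zero column arises. In P9 we delete only columns outside $R$, which is needed for validity. The additional rule is the following.

**P10 (Dependent row)** Delete a row whose equation is a linear combination of the other equations.

To apply a rule *backward* to $A$ is to pass to any matrix from which the rule produces $A$. For a set $C$ of columns, $\langle C\rangle$ denotes the row $C\cup\{s\}$, where the *slack* $s$ lies in no other row. We call it a *clique row*. A backward application of P7 adds $\langle C\rangle$ for a clique $C$.

### 2.2 Elementary Steps

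The *elementary steps* are P1, P3, P7, the merging case of P6, and the deletion of one of two equal rows.

**Proposition 1.** *Every application of one of P1–P9 is a sequence of elementary steps.*

*Proof.* A column that P3 can delete remains deletable when other columns are deleted. In P2, P4 and the conflicting case of P6, the set $R\oplus R'$ is a clique. Hence P3 deletes each of its columns by using the row that does not contain it, and two equal rows remain. The columns in P8 and P9 are deleted by P3 with the rows $R''$ and $R$, respectively.

In P5, the columns that conflict with $j$ are deleted by P3. All rows containing $j$ are then equal to $\{j\}$. We delete all but one of them and apply P7. □

**Example.** Minimize $-x_1-x_2-x_3$ subject to

$$x_1+x_2+s_1=1,\quad x_1+x_3+s_2=1,\quad x_2+x_3+s_3=1,\quad x_1+x_2+x_3+s_4=1.$$

If we apply P7 to the first three rows, then P1 and P5 solve the problem. If we apply P7 to the last row, then no rule can reduce the problem any further. The LP bound has also dropped from the optimal value $-1$ to $-3/2$, so a linear dual function no longer certifies optimality. □

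## 3 Choosing the Order

In the example, removing one redundant row makes other rows indispensable. We use this effect to encode a truth assignment.

**Theorem 1.** *It is NP-complete to decide whether forward applications of P1–P9 can make $A$ trivial. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish feasible problems in which some sequence of forward applications removes all $n$ columns from feasible problems in which no such sequence removes more than $n^\varepsilon$ columns. Both statements also hold for P1–P10.*

*Proof.* Every application that changes the matrix removes a row or a column, so the problem is in NP.

Take a CNF formula with nonempty clauses and replace it by the conjunction of two copies on disjoint variables. Create columns $p,q,k,u,v,w$ for each literal $\ell$, columns $a,b$ for each variable, and a column $z_C$ for each clause $C$. We suppress the indices that refer to a literal and to its variable. The *main rows* are the set $Z$ of all $z_C$ and, for each literal,

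$$\{u,p,q\},\qquad \{u,k\},\qquad \{k,v,w\}.$$

For each literal we add $\langle a,p,q\rangle$, $\langle b,p,q\rangle$, and the *lock* $\langle a,b,p\rangle$. Whenever $\ell\in C$, we add $\langle z_C,p,q\rangle$ and $\langle z_C,v,w\rangle$.

An *anchor* for a set $X$ consists of two new columns $g,h$ and the rows $\langle X\cup\{g\}\rangle$, $\langle X\cup\{h\}\rangle$, $\langle g,h\rangle$. We attach $K\ge1$ anchors to each of the sets $\{p,q\},\{k\},\{u\},\{v\},\{w\},\{a\},\{b\}$. Finally we add an all-ones column, which makes the problem feasible.

Suppose that the formula has a satisfying assignment. For each true literal $\ell$, P7 removes its lock, since $a$ and $b$ also lie in the lock of the opposite literal. Then P1 deletes one of $p,q$, and P6 merges the survivor with $k$. Each $z_C$ with $\ell\in C$ now conflicts with the whole row $\{k,v,w\}$, and P3 deletes it. In the end $Z$ contains only the all-ones column, and P5 removes everything.

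Now suppose that the formula is unsatisfiable. We claim that any sequence of elementary steps and applications of P10 consists only of steps of the following types.

1) A clique row outside the anchors is deleted with its slack, and no conflict between remaining columns is lost.
2) One of $p,q$ is deleted after the lock of their literal has been removed.
3) After step 2), the survivor is merged with $k$.
4) A column $z_C$ is deleted after step 3) has been performed for a literal of $C$.

Assume that this holds so far. Only the two locks of a variable contain both $a$ and $b$, so at most one of them has been removed. The unlocked literals are therefore consistent, and $Z$ still contains a clause column from each copy of the formula. We examine the next step. The all-ones column cannot be deleted or merged and does not affect which steps apply, so we ignore it.

*P7.* Each anchor row is the only witness of some conflict, so P7 cannot remove it. The same holds for $\langle z_C,v,w\rangle$ while $z_C$ is present. Thus only slacks lie in a single row, and the step has type 1).

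*P1.* The first two rows of an anchor have only $X$ in common. The other two pairs of its rows have only $g$ or only $h$ in common. The rows $Z$ and $\langle z_C,v,w\rangle$ have only $z_C$ in common. Hence only $p$ and $q$ can be equal, and they differ while their lock is present. The step has type 2).

*Merging.* If one of the two rows is a clique row $Y\cup\{s\}$, then the other is $Y\cup\{j\}$, and the effect is that of a step of type 1). The row $Z$ has at least two columns and is disjoint from the other main rows. So the only merge between main rows has type 3).

*Equal or dependent rows.* A vanishing combination of rows cannot involve a clique row, because of its slack. The main rows are linearly independent. So no such step applies.

*P3.* The rule cannot use a clique row, whose slack conflicts with no column outside the row. It cannot use $Z$, since no column outside $Z$ conflicts with clause columns of both copies. Apart from $p,q,k$, only the columns of the anchors of $u$ conflict with $u$, and they conflict with none of $p,q,k$. Also, $k$ does not conflict with $p$ or $q$. So the rule cannot use a main row containing $u$.

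Finally, a column outside $\{k,v,w\}$ that conflicts with $v$ and $w$ is either some $z_C$ with $\ell\in C$ or the slack of $\langle z_C,v,w\rangle$. The slack does not conflict with $k$, and $z_C$ does so only after the merge. The step has type 4).

This proves the claim. All anchors survive and no row becomes empty. The number of columns removed is at most the number $n_0$ of columns that were not created for anchors. Taking $K=\lceil n_0^{1/\varepsilon}\rceil$ gives $n_0\le n^\varepsilon$. □

## 4 Undoing the Rules

We call two matrices *equivalent* if forward and backward applications of P1–P9 lead from one to the other. To decide whether $A$ is equivalent to a trivial matrix, we record conflicts separately from rows.

### 4.1 The Core

A *scheme* is a pair $\Sigma=(G,\mathcal R)$, where $G$ is a finite graph and $\mathcal R$ is a set of cliques of $G$, again called rows. We write $N[j]$ for the closed neighborhood of $j$. Two vertices are *twins* if they have the same closed neighborhood and lie in the same rows. In the following operations, deletions and identifications are carried out both in $G$ and in the rows.

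**G1** Delete a vertex that has a twin.

**G3** Delete a vertex $j\notin R$ that is adjacent to all vertices of a row $R$.

**G6** If $R\setminus R'=\{j\}$ and $R'\setminus R=\{k\}$ for two rows, and $j,k$ are not adjacent, identify $j$ and $k$.

**G7** If $N[j]$ is a clique and no row other than $N[j]$ contains $j$, remove $N[j]$ from $\mathcal R$ if it is there, and delete $j$.

Operation G7 is the elimination of a simplicial vertex, as used for weighted stable sets by Frank (1976).

**Proposition 2.** *All maximal sequences of these operations lead from a given scheme to isomorphic schemes.*

*Proof.* Each operation removes one vertex. By the lemma of Newman (1942), it suffices to show that the results of any two operations on $\Sigma$ can be reduced to isomorphic schemes.

Case 1.) Both operations are of type G3 or G6. A *map* of schemes is a partial function $\varphi$ on the vertices that sends adjacent vertices of its domain to adjacent vertices and sends each row onto a row. Each application of G3 or G6 gives a map that is surjective on vertices, edges and rows.

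Let $\varphi:\Sigma\to\Sigma'$ be a map, where neither G3 nor G6 applies to $\Sigma'$. If G3 can delete $j$ from $\Sigma$, then $\varphi(j)$ is undefined, since otherwise G3 could delete it from $\Sigma'$. Suppose that G6 can identify $j$ and $k$. If exactly one of $\varphi(j),\varphi(k)$ were defined, G3 would apply to $\Sigma'$. If both were defined and different, G3 or G6 would apply, depending on whether they are adjacent. Thus $\varphi$ factors through every application of G3 or G6.

Now apply G3 and G6 exhaustively to both results. By the above, there are maps in both directions between the final schemes that are surjective on vertices, edges and rows. Since the schemes are finite, these maps are isomorphisms.

Case 2.) The first operation is G1, and it deletes $j$ with twin $k$. Suppose that the second operation deletes one of $j,k$. By symmetry we may assume that it deletes $j$. If it is G1 or G3, the results coincide. If it is G7, they coincide after G7 is applied to $k$ in both.

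Otherwise the second operation leaves $j$ and $k$ in place, since G6 cannot identify a vertex that has a twin. They remain twins, the second operation remains applicable without $j$, and the two operations commute.

Case 3.) The first operation is G7 at $j$, and the second is G3, G6 or G7. Let $Y=N[j]\setminus\{j\}$. A row used by G3 cannot contain $j$, since $j$ has no neighbor outside such a row. Nor can $j$ lie in both rows used by G6. It follows that the operations commute unless the second one deletes or identifies $j$.

If G6 identifies $j$ with $k$, its rows are $Y\cup\{j\}$ and $Y\cup\{k\}$, and its result is that of G7. If G3 deletes $j$ by using a row $R$, then $R\subseteq Y$, and the two results differ at most in the presence of the row $Y$. They coincide after G3 deletes $Y\setminus R$ from both. □

We call the final scheme the *core* of $\Sigma$. The core of a matrix $A$ is the core of the scheme $\Sigma(A)$ formed by its conflict graph and its rows.

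### 4.2 The Algorithm

**Theorem 2.** *Two matrices are equivalent if and only if their cores are isomorphic. There is a polynomial time algorithm that, by applying P1–P9 forward and adding clique rows, transforms $A$ into a matrix $A^*$ with the following properties.*

1) *The number of columns of $A^*$, not counting the slacks of added rows, is at most the number of columns of any matrix equivalent to $A$.*
2) *If $A$ is equivalent to a trivial matrix, then $A^*$ is trivial.*

*Proof.* The elementary steps P1, P3, merging and P7 act on $\Sigma(A)$ as G1, G3, G6 and G7. Deleting one of two equal rows does not change $\Sigma(A)$. By Propositions 1 and 2, equivalent matrices have isomorphic cores.

A *representation* of $(G,\mathcal R)$ is a matrix whose rows are the members of $\mathcal R$ and rows $\langle C\rangle$ for some cliques $C$ of $G$, such that every vertex and every edge of $G$ lies in a row. After repeated rows are deleted, $A$ represents $\Sigma(A)$. We can pass from any representation to any other by adding the clique rows of the second and then removing those of the first by P7. The *standard* representation has one clique row for each vertex and each edge.

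Every operation on a scheme can be carried out on a suitable representation. For G3 and G6, apply P3 or P6 to any representation and delete repeated rows. For G1, take the standard representation of the result and insert $j$ into each row that contains its twin. This represents the original scheme, and P1 applies. For G7, take the standard representation of the result and append the row $N[j]$ if $N[j]\in\mathcal R$, and $\langle N[j]\rangle$ otherwise. This again represents the original scheme. In the first case P7 removes the appended row, and in the second case P1 followed by P7 does.

The algorithm performs at most $n$ operations in this way, each with $O(n^2)$ added rows. It ends with the standard representation $A^*$ of the core. Hence matrices with isomorphic cores are equivalent.

A matrix has at least as many columns as its core has vertices, which gives 1). The core of a trivial matrix has no vertices, since an empty row allows G3 to delete all of them. Then $A^*$ has no columns, which gives 2). □

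In particular, the algorithm solves every problem constructed in Section 3, since adding the rows $\langle a,b,p,q\rangle$ allows all locks to be removed.

## 5 Dependent Rows

A backward application of P10 can create new conflicts. These yield new cliques, whose slacks can appear in further dependent rows. In this section we show that this process can simulate a computation.

### 5.1 An Invariant

We need a way to certify that no sequence of steps produces an empty row. The structures we use are related to the test spaces of quantum logic (Foulis and Randall, 1972).

Let $W$ be a rational vector space, let $0\ne u\in W$, and let $\mathcal A$ be a possibly infinite indexed family of vectors in $W$, called *atoms*. A *block* is a finite multiset of atoms with sum $u$. Two atoms are *compatible* if some block contains both. The system is *closed* if

**C1** there is a block, and no block contains an atom twice, and

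**C2** every finite set of two or more pairwise compatible atoms lies in a block.

Let $\mathcal M$ be the set of sums of finite multisets of atoms, including the empty sum. By C1, no nonempty multiset of atoms has sum 0. A *labeling* of $A$ assigns to each column $j$ a vector $\varphi(j)\in\mathcal M$ so that the labels in each row have sum $u$.

**Proposition 3.** *If $A$ has a labeling in a closed system, then so does every matrix obtained from $A$ by P1–P10 in either direction. In particular, none of these matrices has an empty row.*

*Proof.* Write each label as a sum of atoms. The atoms of each row form a block. So the atoms in the labels of a clique $C$ are distinct and pairwise compatible, and each lies in a block. Hence one block contains all of them, and

$$u-\sum_{j\in C}\varphi(j)\in\mathcal M. \tag{2}$$

It suffices to consider elementary steps and P10. Equal and dependent rows can be added or deleted without changing the labels. For P7 we keep the remaining labels, and in the backward direction (2) labels the slack.

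For P3, applying (2) to $R\cup\{j\}$ gives $-\varphi(j)\in\mathcal M$, so $\varphi(j)=0$. For P1 the survivor receives the sum of the two labels. When P1 or P3 is applied backward, the new column receives 0. Two columns that can be merged have the same label, which is passed on in either direction. □

### 5.2 Encoding Linear Relations

Let $T\subseteq W$ be finite and nonempty. We construct a matrix $A(T)$ that has a column for each $t\in T$ and enforces all linear relations among $T$ and $u$. The construction counts the same columns by two families of rows, as in Greechie (1971).

Choose a nonempty finite set of integer relations

$$\sum_{t\in T}(n_t-n'_t)\,t=n_0u,\qquad n_t,n'_t\ge1, \tag{3}$$

that spans all linear relations among $T$ and $u$. For each of them we build a bipartite graph with sides $L,L'$. Put $n_t$ vertices *marked* $t$ into $L$ and $n_t'$ into $L'$. Add sufficiently many unmarked vertices to both sides, so that $|L|-|L'|=n_0$. Join all pairs of unmarked vertices on opposite sides. Join each marked vertex to two unmarked vertices on the other side, using disjoint pairs for different marked vertices.

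Each edge is a new column. Each vertex $v$ gives a row, which consists of the set $\delta(v)$ of its edges and, if $v$ is marked $t$, of the column $t$. The rows of $L$ minus the rows of $L'$ give $\sum_t(n_t-n'_t)x_t=n_0$. Thus every linear relation among $T$ and $u$, with $x_t$ substituted for $t$ and 1 for $u$, is a linear combination of the equations of $A(T)$.

**Proposition 4.** *Let $T$ consist of atoms of a closed system, and assume that*

$$u-t\in\mathcal M\quad\text{and}\quad t+t'-u\notin\mathcal M\qquad\text{for all }t,t'\in T. \tag{4}$$

*Then $A(T)$ has a labeling in some closed system.*

*Proof.* We add the bipartite graphs one at a time and show that closedness and (4) are preserved. Let $t_v$ be the mark of $v$, with $t_v=0$ for unmarked vertices. Extend $W$ by a basis vector for each edge, and take the quotient by the relations $\sum_{e\in\delta(v)}e=u-t_v$. The graph is connected, and by (3) the vectors $u-t_v$ have the same sum over $L$ as over $L'$. Hence $W$ embeds in the quotient. We declare the edges to be new atoms and label each column by its own atom.

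Consider a multiset of edges whose sum lies in $W$. There are rational $\lambda_v$ such that the edge $vv'$ has multiplicity $\lambda_v+\lambda_{v'}$, and the sum is

$$\sum_v\lambda_v(u-t_v). \tag{5}$$

By adding a constant on $L$ and subtracting it on $L'$, we may assume that the minimum of $\lambda$ over the unmarked vertices of $L$ is 0. Then all $\lambda_v$ are integers, and they are nonnegative at unmarked vertices.

If $\lambda_v<0$ at a marked vertex, then $\lambda\ge-\lambda_v$ at its two neighbors. The three corresponding terms of (5) then add up to an element of $u+t_v+\mathcal M$. These triples of vertices are disjoint, so (5) always lies in $\mathcal M$. Therefore no new vector of $W$ becomes a sum of atoms, and (4) is preserved.

Now suppose that the multiset is the edge part of a block. Then $u$ minus (5) lies in $\mathcal M$, which excludes a negative $\lambda_v$. If $\sum_v\lambda_v\ge2$, then $t_v+t_{v'}-u\in\mathcal M$ for some $v,v'$. This contradicts (4), since a zero mark can be replaced by any element of $T$. Hence the new blocks are exactly the multisets $\delta(v)\cup B$, where $B$ consists of old atoms with sum $t_v$.

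Fix a multiset $B_v$ of old atoms with sum $u-t_v$. Then $B\cup B_v$ is an old block. So C1 holds, and no two old atoms become newly compatible.

To check C2, let $X$ be a set of pairwise compatible atoms that contains an edge. Its edges pairwise intersect, so they have a common end because the graph is bipartite. We are done if $X$ contains no old atom. Otherwise each edge of $X$ has a marked end. Edges at different marked vertices are disjoint, so this end is the same vertex $v$ for all of them. Each old atom of $X$ then lies outside $B_v$ and is compatible with every atom of $B_v$. So an old block $B'$ contains $B_v$ and all old atoms of $X$. The block $\delta(v)\cup(B'\setminus B_v)$ contains $X$. □

### 5.3 Simulating a Machine

A *machine* has finitely many states, including distinct states $q_0$ and $q_f$, and finitely many transitions $\tau=(q,q',H,g)$. Here $q\ne q'$ are states, $H$ is a subgroup of $\mathbb Z^3$ given by generators, and $g\in\mathbb Z^3$. The transition leads from the configuration $(q,\xi)$ to $(q',\xi+g)$, provided that $\xi\in H$. The initial configuration is $(q_0,0)$. We assume that some transition leaves $q_0$, and that exactly one enters $q_f$, with $H=\{0\}$ and $g=0$.

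Whether $q_f$ is reachable is undecidable, by a standard reduction from the correspondence problem of Post (1946). Read words over the digits 1, 2 as numbers in base 3. Appending a fixed word to the word stored in $\xi_1$ means replacing $\xi_1$ by $K\xi_1+K'$. Starting with $\xi_3=0$, the machine adds $(-1,0,K)$ any number of times and tests $\xi_1=0$. It then adds $(1,0,-1)$ any number of times, tests $\xi_3=0$, and adds $(K',0,0)$. The same works for $\xi_2$. After appending one or more of the given pairs of words, the machine adds $(-1,-1,0)$ any number of times and tests $\xi=0$. Loops are subdivided by new states.

We associate two digraphs $\Gamma,\Gamma'$ with a machine. Every arc goes from a *lower* to an *upper* vertex and has a *shift* in $\mathbb Z^3$. For a transition $\tau=(q,q',H,g)$, choose a finite generating set $D=-D$ of $H$ that contains 0. Let $K_\tau$ have upper vertices $a,b$ and lower vertices $\ell_h$ for $h\in D$. Its arcs are $\ell_h\to a$ with shift 0 and $\ell_h\to b$ with shift $h$. Let $K'_\tau$ be a second copy, with primed vertices.

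The digraph $\Gamma$ consists of all $K_\tau$, the states as further lower vertices, and for each transition the arcs

$$\mathrm{in}_\tau:\ q\to a\ \text{ with shift }0,\qquad \mathrm{out}_\tau:\ q'\to a\ \text{ with shift }-g.$$

The digraph $\Gamma'$ consists of all $K'_\tau$, one further lower vertex $o$, and the arcs $f_\tau:o\to a'$ with shift 0. Neither digraph has parallel arcs.

Let $W$ be the direct sum of $\mathbb Q^3$ and the space whose basis consists of $u$ and all vertices. We identify an arc $i\to i'$ of shift $h$ with the vector $i'-i+h$. Let $V_\tau$ consist of the vertices of $K_\tau$ and the vector $q'+g$. Since $\mathrm{out}_\tau=a-(q'+g)$, we can treat $q'+g$ as a lower vertex joined to $a$ with shift 0. Let $V'_\tau$ be the vertex set of $K'_\tau$. A *$\tau$-point* is a vector

$$i+j+\xi,\qquad i\in V_\tau,\quad j\in V'_\tau,\quad \xi\in H.$$

It is *lower* if $i$ and $j$ are both lower, and *upper* if both are upper. Put $z=q_f+o$ and $d=-5z-u$. The atoms are

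1) the arcs of $\Gamma$ and $\Gamma'$,
2) the *gates* $u-\mathrm{in}_\tau-f_\tau$ and $u-\mathrm{out}_\tau-f_\tau$,
3) the *lower atoms*, namely the lower $\tau$-points and the vectors $q+o+\xi$ for reachable configurations $(q,\xi)$,
4) the *upper atoms* $u-y$, where $y$ is an upper $\tau$-point,
5) $d$ and $u-d$.

Let $T$ consist of the arcs, the gates, $q_0+o$, $d$, and the lower and upper atoms that come from $\tau$-points with $\xi\in D$. The set $T$ and the matrix $A(T)$ can be computed from the machine.

The problem with matrix $A(T)$ is always infeasible. Indeed, for the transition into $q_f$, let $k=u-\mathrm{out}_\tau-f_\tau$ and $t=u-a-a'$. Then $z=k-t$. So the equations imply $5x_k-5x_t+x_d=-1$, which has no binary solution.

**Proposition 5.** *If $q_f$ is reachable, then an empty row can be obtained from $A(T)$ by adding clique rows and dependent rows and then applying P3 once.*

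*Proof.* We say that the column $t\in T$ *carries* the vector $t$. If the columns of a clique carry $y_1,\dots,y_r$, then the slack of the added clique row carries $u-y_1-\dots-y_r$. By induction, every linear relation among $u$ and the carried vectors corresponds to a linear combination of the equations. Hence columns whose vectors have sum $u$ can be added as a dependent row.

A vector is *available* if some sequence of such additions produces a column carrying it. If $y$ is available, so is $u-y$, by using a one-element clique. Doing this twice gives a new column that carries $y$. Additions never prevent other additions, so any finite list of available vectors can be carried by distinct columns. We obtain two rules.

(a) If available vectors have sum $u$, then each partial sum is available. Add the dependent row, add the clique row for the subset, and complement.

(b) If $y_1,y_2,y_3$ and their pairwise sums are available, then so is $y_1+y_2+y_3$. Add the three rows $\{y_i,y_j,u-y_i-y_j\}$, add $\langle y_1,y_2,y_3\rangle$, and complement.

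For arcs $e,f$, consider the *square* with corners $y,\ y+e,\ y+f,\ y+e+f$. By (a), if its first and last corners are available, then so are the other two and $e+f$. If $e+f$ is available, then any three available corners yield the fourth. For the last corner this is (b), and for the first corner it is (b) applied to $u-y-e-f$, $e$ and $f$.

We show that all $\tau$-points are available. Let $e$ be $\mathrm{out}_\tau$ or an arc of $K_\tau$, and let $f$ be an arc of $K'_\tau$. Let their shifts be $h,h'\in D$, where $\mathrm{out}_\tau$ counts as having shift 0. These arcs form a square whose first corner has $\xi=-h$ and whose last corner has $\xi=h'$. Both corners are available by the choice of $T$, and hence so is $e+f$. Every $\tau$-point with $\xi\in D$ is available as well, since it is a corner of a square formed by arcs of shift 0.

Let $D_r$ be the set of sums of $r$ elements of $D$, and assume that all $\tau$-points with $\xi\in D_r$ are available. The set $V_\tau+D_r$ is connected by these arcs, because of the paths

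$$a+\xi,\quad \ell_h+\xi,\quad b+\xi+h,\quad \ell_0+\xi+h,\quad a+\xi+h.$$

The same holds for $V'_\tau+D_r$. For $s\in V_\tau+D_r$ and $s'\in V'_\tau+D_r$, the sum $s+s'$ is available if $s=a$ or $s'=a'$. By completing squares, and by induction on the sum of the distances from $s$ to $a$ and from $s'$ to $a'$, it is always available. This gives all $\tau$-points with $\xi\in D_{2r}$. Repeating the argument gives all $\tau$-points.

Next we follow a run of the machine. The vector $q_0+o$ is available. Suppose that $q+o+\xi$ is available and that $\tau$ applies to $(q,\xi)$. Then $y=a+a'+\xi$ and $y-\mathrm{out}_\tau$ are $\tau$-points. Since $q+o+\xi=y-\mathrm{in}_\tau-f_\tau$, rule (a) gives $y-f_\tau$. The gate gives $\mathrm{out}_\tau+f_\tau$. Completing a square now yields

$$y-\mathrm{out}_\tau-f_\tau=q'+o+\xi+g.$$

Thus $z$ is available. Add two rows $\{s\},\{s'\}$ for the empty clique. Both slacks carry $u$. Since $5z+d+u+u=u$, we can add a dependent row containing $s$ and $s'$. Then P3 deletes $s'$ and leaves an empty row. □

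**Proposition 6.** *If $q_f$ is not reachable, then the atoms 1)–5) form a closed system, and $T$ satisfies (4).*

*Proof.* Define a linear map $\deg:W\to\mathbb Q^4$ with value $(1,1,1,1)$ at $u$, $(1,0,0,0)$ at the lower vertices of $\Gamma$, $(1,1,0,0)$ at the upper vertices of $\Gamma$, and $(0,0,1,0)$ at the upper vertices of $\Gamma'$. It is 0 at the lower vertices of $\Gamma'$ and on $\mathbb Q^3$. The degrees of lower atoms, arcs of $\Gamma$, arcs of $\Gamma'$ and upper atoms are the four unit vectors, in this order. Gates have degree $(1,0,0,1)$. The coordinate sums of $\deg d$ and $\deg(u-d)$ are $-9$ and $13$.

Define a linear functional $\sigma$ by $\sigma(u)=2$, $\sigma(o)=-1$, and $\sigma=1$ at all vertices of $\Gamma$ except $q_f$. It is 0 at the remaining vertices and on $\mathbb Q^3$. Since $q_f$ is not reachable, $\sigma\ge0$ on the atoms 1)–4). Moreover $\sigma(d)=3$ and $\sigma(u-d)=-1$.

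A block with $r$ copies of $d$ and $r'$ copies of $u-d$ therefore satisfies

$$13r'-9r\le4,\qquad 3r-r'\le2.$$

The only nonnegative integer solutions are $r=r'=0$ and $r=r'=1$. In the second case the first inequality is tight, so the block is $\{d,u-d\}$.

By comparing degrees, every other block either consists of a gate and its two arcs, or is a *square block*

$$\{y,\ e,\ f,\ u-y'\},\qquad y+e+f=y'.$$

Here $y$ is a lower atom, $e$ is an arc of $\Gamma$, $f$ is an arc of $\Gamma'$, and $y'$ is an upper $\tau$-point. This proves C1. The vertices occurring in $y$ are the tails of $e,f$, and those in $y'$ are their heads. Consequently, each compatible pair of arcs has one of two forms.

(i) The arc $f$ lies in $K'_\tau$, and $e$ is $\mathrm{out}_\tau$ or an arc of $K_\tau$.

(ii) We have $f=f_\tau$, and $e$ is $\mathrm{in}_\tau$ or $\mathrm{out}_\tau$.

For C2, let $X$ be a set of at least three pairwise compatible atoms. It contains neither $d$ nor $u-d$. If it contains a gate, then it lies in the unique block of that gate. Otherwise it has at most one atom of each unit degree. If it has both a lower and an upper atom, then these two lie in a square block. An arc compatible with both has its tail and head determined by them, so it belongs to that block. It remains to consider $X=\{e,f,t\}$, where $t$ is a lower or an upper atom.

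Case 1.) The pair has form (i). Then $t$ comes from a $\tau$-point at the tails or at the heads of $e,f$. Adding or subtracting $e+f$ gives another $\tau$-point, which completes a square block.

Case 2.) The pair has form (ii) and $t$ is lower. A square block containing $t$ and $f_\tau$ contains $\mathrm{in}_\tau$ or $\mathrm{out}_\tau$. That arc has the same tail as $e$, so it is $e$.

Case 3.) The pair has form (ii) and $t$ is upper. If $e=\mathrm{in}_\tau$, then a block containing $t$ and $e$ also contains $f_\tau$. Let $e=\mathrm{out}_\tau$, and take a square block containing $t$ and $f_\tau$. We are done unless it contains $\mathrm{in}_\tau$. In that case $t=u-a-a'-\xi$, where $\xi\in H$ and $(q,\xi)$ is reachable. Hence $(q',\xi+g)$ is reachable, and the atom $q'+o+\xi+g$ completes $X$ to a block.

Finally we check (4). The atom $q_0+o$ lies in a block because a transition leaving $q_0$ applies to $\xi=0$. Every other element of $T$ lies in $\{d,u-d\}$, in the block of a gate, or in a square block whose arcs have form (i). Thus $u-t\in\mathcal M$ for all $t\in T$.

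Suppose that $t+t'-u\in\mathcal M$, and take blocks $B\ni t$ and $B'\ni t'$. Then the multiset union of $B\setminus\{t\}$ and $B'\setminus\{t'\}$ extends to a block. If $t=d$, this forces $t'=u-d\notin T$. By symmetry, $t'\ne d$ as well. The extended block therefore uses only the atoms 1)–4), and $\deg t+\deg t'\ge(1,1,1,1)$. The two middle coordinates force both $t$ and $t'$ to be arcs, and then the first coordinate gives a contradiction. □

**Theorem 3.** *It is undecidable whether forward and backward applications of P1–P10 can make $A$ trivial. This remains true for infeasible problems, and when the only backward steps allowed are those of P7 and P10. No computable function of the size of $A$ bounds the size of the intermediate matrices needed when a trivial matrix can be reached.*

*Proof.* If $q_f$ is reachable, then Proposition 5 makes $A(T)$ trivial with the restricted steps. If it is not, then Propositions 6, 4 and 3 show that no sequence of steps produces an empty row. The matrix without rows cannot be reached either, since $A(T)$ is infeasible and the rules preserve feasibility in both directions. A computable size bound would reduce the question to a finite search. □

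### 5.4 The Role of P7

**Proposition 7.** *If P7 is omitted, then it is decidable whether the other nine rules, applied in both directions, can produce an empty row.*

*Proof.* Call a multiset $B$ of columns a *partition* if $\sum_{k\in B}x_k=1$ is a linear combination of the equations. Call $j$ *dead* if there is a partition $B$ such that, for every $k\in B$, the multiset $\{j,k\}$ lies in a partition. This can be tested by solving finitely many integer feasibility problems.

A dead column can be deleted without P7. For a row $R\ni k$, a backward merge adds the row $(R\setminus\{k\})\cup\{k'\}$, where $k'$ is a new copy of $k$. Using new copies, we add $B$ and the other partitions as dependent rows, so that $j$ itself conflicts with every column in the row for $B$. Then P3 deletes $j$, P2 deletes its copies, and P10 and P6 remove the remaining additions.

After repeating this, either no columns remain and the answer is evident, or $A$ has columns and none is dead. In the latter case the empty multiset is not a partition. We label the columns of every reachable matrix by multisets of columns of $A$, so that the labels of each row add up to a partition.

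The proof of Proposition 3 carries over, except at the two places where it uses (2). When P3 deletes a column, every member of its label is dead, so the label is empty. The elementary step P7 now occurs only within P5, for a row $\{j\}$, and in the backward direction we label $j$ by any row of $A$. Hence no empty row can be reached. □
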